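# A Short Proof That Polynomial Kernels Have No Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier Features approximate a kernel by sampling from a non-negative spectral measure. Pennington, Yu and Kumar showed that a polynomial kernel on the unit sphere has no such measure, by combining a non-extension theorem for completely monotone polynomials with the theorems of Bochner and Schoenberg. We ask how much of this machinery is needed, and prove both the non-extension theorem and its Fourier consequence from the definitions, in a few lines each. The first proof uses only four of the sign conditions that define complete monotonicity. The second uses a single finite difference, with no derivatives or limits, and applies in each fixed dimension. The same finite difference gives an explicit, dimension-free lower bound on the approximation error.

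## 1 Introduction

Explicit feature maps let kernel machines be trained with linear methods. For shift-invariant kernels the standard construction is that of Rahimi and Recht [1], while polynomial kernels are usually handled by Random Maclaurin features [2] or Tensor Sketch [3].

On the unit sphere, a polynomial kernel depends only on $\mathbf x-\mathbf y$, so the construction of [1] appears to be available. Pennington, Yu and Kumar [4] showed that it is not. Their main theorem says that a completely monotone polynomial vanishing at the end of its interval has no completely monotone extension to the half-line [4, Theorem 3]. From this they conclude that the kernel has no non-negative spectral measure [4, Corollary 1]. This obstruction motivates their Spherical Random Fourier (SRF) features, as well as later work on signed measures [5].

The proof in [4] builds a sequence of points by induction and the mean value theorem, and then passes to measures through Bochner's theorem and Schoenberg's theorem [6]. Classical results offer other routes. Non-extension follows from Bernstein's theorem that completely monotone functions are analytic [7]. It also follows from the fact that no derivative of a nonconstant completely monotone function on the half-line has a zero, due to Dubourdieu [8] (see also van Haeringen [9]). The Fourier statement follows from the theorem relating moments to derivatives of a characteristic function [10, Section 2.3]. Each route passes through a more general result, which prompts the question: *can the obstruction be read directly from the definitions?*

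Section 3.1 shows that it can, and Section 3.2 identifies the steps saved relative to each earlier route. Section 4, which the main proofs do not need, makes the obstruction quantitative.

The ingredients are classical. Identity (2) below is the opening step of the textbook proof of the moment theorem [10], and our observation is that for polynomials the rest of that proof can be dropped. The monotonicity argument for Theorem 1 is elementary enough that it may well be folklore.[^1]

[^1]: The attributions to [7–10] are from memory and have not been checked against the original texts. No proof below depends on them.

## 2 Background: Fourier features and finite differences

For a finite non-negative Borel measure $\mu$ on $\mathbb R^d$, write

$$\hat\mu(\mathbf z)=\int e^{-i\langle\mathbf w,\mathbf z\rangle}\,d\mu(\mathbf w). \tag{1}$$

The method of [1] requires a representation $K(\mathbf x,\mathbf y)=\hat\mu(\mathbf x-\mathbf y)$, and estimates the integral by sampling $\mathbf w$.

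For an integer $m\ge1$, put $c_j=(-1)^j4^{-m}\binom{2m}{m+j}$. The binomial theorem gives $\sin^{2m}(\theta/2)=\sum_{j=-m}^m c_je^{-ij\theta}$. Setting $\theta=\langle\mathbf w,\mathbf h\rangle$ and integrating,

$$\int\sin^{2m}\frac{\langle\mathbf w,\mathbf h\rangle}{2}\,d\mu(\mathbf w)=\sum_{j=-m}^{m}c_j\,\hat\mu(j\mathbf h). \tag{2}$$

Up to a constant factor, the right side is a finite difference of order $2m$. Since each difference lowers the degree of a polynomial, $\sum_jc_jQ(j)=0$ for every polynomial $Q$ of degree less than $2m$.

## 3 Polynomial kernels on the sphere

Fix an integer $p\ge1$ and a real number $a\ge2$. For unit vectors $\mathbf x,\mathbf y$ and $\mathbf z=\mathbf x-\mathbf y$, the kernel studied in [4] is

$$K(\mathbf z)=\Big(1-\frac{\|\mathbf z\|^2}{a^2}\Big)^p=\Big(\frac2{a^2}\Big)^p\Big(\frac{a^2}2-1+\langle\mathbf x,\mathbf y\rangle\Big)^p. \tag{3}$$

When $d\ge2$, these differences fill the ball $\|\mathbf z\|\le2$. Nothing is prescribed outside the ball, so an impossibility proof must exclude every extension.

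### 3.1 Obstructions to extension

**Definition 1.** *A function $g$ is* completely monotone *on an interval if it is continuous there, and in the interior it is smooth and satisfies $(-1)^lg^{(l)}\ge0$ for all integers $l\ge0$.*

**Theorem 1.** *If $g$ is completely monotone on $[0,\infty)$ and equals a polynomial $f$ on $[0,b]$ for some $b>0$, then $f$ is constant.*

*Proof.* Take a positive integer $l>\deg f$. The function $(-1)^lg^{(l)}$ is non-negative, non-increasing, and zero on $(0,b)$, so it is zero on $(0,\infty)$. Thus $g$ is a polynomial, necessarily $f$. It is bounded on $[0,\infty)$ because $0\le g\le g(0)$, so it is constant. □

In [4, Theorem 3], $f$ is a completely monotone polynomial of degree $n$ on $[0,c]$ with $f(c)=0$, and $0<b<c$. The zero polynomial is implicitly excluded there, since it extends itself. Such an $f$ is nonconstant, so Theorem 1 contains that result.

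The statement about measures has its own proof, which does not use Theorem 1.

**Theorem 2.** *Let $d\ge1$ and let $\mu$ be a finite non-negative Borel measure on $\mathbb R^d$. If $\hat\mu$ equals a polynomial $P$ on a ball $\|\mathbf z\|\le r$ with $r>0$, then $P$ is constant.*

*Proof.* Take $m\ge 1$ with $2m>\deg P$, and any $\mathbf h$ with $\|\mathbf h\|\le r/m$. The right side of (2) is $\sum_jc_jP(j\mathbf h)=0$. The integrand on the left is non-negative, so $\langle\mathbf w,\mathbf h\rangle\in2\pi\mathbb Z$ for $\mu$-almost every $\mathbf w$. By (1), $P(\mathbf h)=P(\mathbf 0)$. Hence $P$ is constant on a ball, and therefore everywhere. □

Since the polynomial (3) is not constant, we obtain [4, Corollary 1].

**Corollary 1.** *For every $d\ge1$, no finite non-negative Borel measure $\mu$ on $\mathbb R^d$ satisfies $\hat\mu(\mathbf z)=K(\mathbf z)$ for all $\|\mathbf z\|\le2$.*

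### 3.2 Comparison with earlier proofs

**The original argument.** The proofs above dispense with the inductive construction of points, the verification that the kernel's profile is completely monotone, and the theorems of Bochner and Schoenberg. They also settle two points left incomplete in [4]. First, the induction there starts from $g(c)>0$, although only $g\ge0$ has been assumed. Second, Schoenberg's theorem concerns radial functions that are positive definite in all dimensions simultaneously, so it does not exclude a measure in a given dimension. Theorem 2 treats each $d$ separately and assumes no radial symmetry.

**Analyticity and strict positivity.** The results of Bernstein and Dubourdieu imply Theorem 1 quickly, but their proofs must do more: they show that vanishing also propagates *toward* the origin. No finite set of sign conditions can yield this. Indeed, $\max(1-x,0)^N$ satisfies every condition of order below $N$, yet is nonconstant and vanishes for $x\ge1$. Theorem 1 needs only propagation *away* from the origin, and its proof uses just the conditions of orders $0$, $1$, $l$ and $l+1$.

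**Moments.** The classical route to Theorem 2 starts from (2), rescales, and lets $\mathbf h\to\mathbf 0$ along a line. It identifies the limit of the right side as a derivative, applies Fatou's lemma to the left side, and concludes that an even moment of $\mu$ vanishes. For a polynomial the right side is already zero at a fixed $\mathbf h$, so none of these steps is needed.

## 4 Approximation error

Because (2) involves only finitely many values of $\hat\mu$, it is stable under uniform perturbations. This gives a floor on the error of any non-negative spectral measure, including the one used by SRF.

**Proposition 1.** *For every $d\ge1$ and every finite non-negative Borel measure $\mu$ on $\mathbb R^d$,*

$$\varepsilon:=\sup_{\|\mathbf z\|\le2}|\hat\mu(\mathbf z)-K(\mathbf z)|\ \ge\ \big(a(p+1)\big)^{-2(p+1)}.$$

*Proof.* Let $m=p+1$ and $\eta=(am)^{-2}\le1/16$. Choose $\mathbf h$ with $\|\mathbf h\|=2/m$, so that $K(\pm\mathbf h)=(1-4\eta)^p\le1-4\eta$. Put $s(\mathbf w)=\sin^2(\langle\mathbf w,\mathbf h\rangle/2)$. Since $\sum_j|c_j|=1$, identity (2) at orders $2m$ and $2$ gives

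$$\int s^m\,d\mu\le\varepsilon,\qquad\int s\,d\mu\ge\frac{1-K(\mathbf h)}2-\varepsilon\ge2\eta-\varepsilon.$$

The mass of $\mu$ is $\hat\mu(\mathbf 0)\le1+\varepsilon$, so Hölder's inequality yields $2\eta-\varepsilon\le\varepsilon^{1/m}(1+\varepsilon)$. If $\varepsilon<\eta^m$, then also $\varepsilon<\eta^2$, and we get $2\eta\le\eta+\eta^2+\eta^3$. This is false for $0<\eta\le1/16$. □

We do not claim that this bound is sharp. In the other direction, [4] measures the error of a radial approximation $\hat K$ by

$$L=\frac12\int_0^2\big[K(z)-\hat K(z)\big]^2\,dz,\qquad z=\|\mathbf z\|.$$

They derive the estimate $\frac{105}{4096}\sqrt{\pi/2}\,a\,p^{-5/2}$ from a large-$p$ expansion for a single Gaussian. Adjusting the width and amplitude of that Gaussian, as their family of approximations permits, gives a bound valid at every order.

**Proposition 2.** *For every integer $p\ge1$ and every $a\ge2$, there is a constant $C>0$ such that $\hat K(z)=Ce^{-(p+3/4)z^2/a^2}$ satisfies*

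$$L\le\frac{96}{4096}\sqrt{\frac\pi2}\,\frac a{p^{5/2}}.$$

The proof is in the Supplementary Material.

## 5 Conclusion

Both forms of the obstruction in [4] come from a non-negative quantity that a polynomial forces to vanish. For completely monotone functions it is one high derivative, taken with the appropriate sign. For spectral measures it is one high finite difference. The second argument alone rules out exact Random Fourier Features for polynomial kernels on the sphere, and it also bounds the unavoidable error from below. The exact dependence of that error on $p$ and $a$ is not determined here.

## References

[1] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*, 2007.

[2] P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

[3] N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.

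[4] J. Pennington, F. X. Yu and S. Kumar. Spherical random features for polynomial kernels. *Advances in Neural Information Processing Systems*, 2015.

[5] F. Liu, X. Huang, Y. Chen and J. A. K. Suykens. Fast learning in reproducing kernel Kreĭn spaces via signed measures. arXiv:2006.00247, 2020.

[6] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39:811–841, 1938.

[7] S. Bernstein. Sur les fonctions absolument monotones. *Acta Mathematica*, 52:1–66, 1929.

[8] J. Dubourdieu. Sur un théorème de M. S. Bernstein relatif à la transformation de Laplace-Stieltjes. *Compositio Mathematica*, 7:96–111, 1940.

[9] H. van Haeringen. Completely monotonic and related functions. *Journal of Mathematical Analysis and Applications*, 204:389–408, 1996.

[10] E. Lukacs. *Characteristic Functions*, second edition. Griffin, 1970.

[11] H. Chernoff. A note on an inequality involving the normal distribution. *Annals of Probability*, 9:533–535, 1981.

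## Supplementary Material

### Proof of Proposition 2

We use the Gaussian Poincaré inequality [11]: if $X$ is normal with variance $\tau$ and $u$ is Lipschitz, then $\operatorname{Var}u(X)\le\tau\,E[u'(X)^2]$.

Let $\sigma=p+\frac34$ and $F(t)=\max(1-t^2,0)^p$. Take $X$ centered with variance $1/(4\sigma)$, and set $u(t)=F(t)e^{\sigma t^2}$ and $C=E[u(X)]>0$. The inequality becomes

$$\int_{\mathbb R}\big(F-Ce^{-\sigma t^2}\big)^2dt\le\frac1{4\sigma}\int_{\mathbb R}(F'+2\sigma tF)^2\,dt.$$

Substituting $z=at$ and using $a\ge2$, we see that $L$ is at most $a/4$ times the left side. On the right, $F'+2\sigma tF$ equals $2t(1-t^2)^{p-1}(\frac34-\sigma t^2)$ for $|t|<1$ and vanishes for $|t|>1$. With $v=t^2$,

$$L\le\frac a{4\sigma}\int_0^1v^{1/2}(1-v)^{2p-2}\big(\tfrac34-\sigma v\big)^2\,dv.$$

The first two moments of the $\mathrm{Beta}(\frac32,2p-1)$ distribution are $\frac3{4p+1}$ and $\frac{15}{(4p+1)(4p+3)}$. Hence

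$$L\le\frac a{4p+3}\cdot\frac{3p}{2(4p+1)}\,B\big(\tfrac32,2p-1\big)=\frac{3\sqrt\pi\,ap}{16}\,\frac{\Gamma(2p-1)}{\Gamma(2p+\frac52)}.$$

It remains to show that $\Gamma(x+\frac52)/\Gamma(x-1)\ge x^{7/2}$ for $x=2p$. When $x=2$, this reads $105\sqrt\pi/16\ge8\sqrt2$, which holds because the two sides are $11.63\ldots$ and $11.31\ldots$ respectively. When $x\ge4$, log-convexity gives $\Gamma(x+\frac52)\ge(x+\frac32)^{1/2}\,\Gamma(x+2)$, so

$$\left(\frac{\Gamma(x+\frac52)}{x^{7/2}\,\Gamma(x-1)}\right)^2\ge\Big(1-\frac1{x^2}\Big)^2\Big(1+\frac3{2x}\Big)\ge\Big(1-\frac1{2x}\Big)\Big(1+\frac3{2x}\Big)\ge1.$$

Therefore $L\le\frac{3\sqrt\pi}{16}\,ap\,(2p)^{-7/2}=\frac{96}{4096}\sqrt{\pi/2}\;a\,p^{-5/2}$. □
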